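# Resistance to Local Minima in the Small Learning Rate Limit: Sampling Noise Nearly Minimizes a Penalized Error in ReLU Networks of Linear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simple backpropagation (one randomly drawn example per update, no added noise) in a single hidden layer ReLU network with a convex error function and a path norm penalty. The training set may be any set of $T$ examples with inputs scaled into the open unit ball. We assume that there are at least $T+1$ hidden units of each output sign, that each output weight starts larger in size than the unit's hidden weight vector or is frozen, and that the penalty coefficients of the units are generic numbers in $[\lambda,(1+\rho)\lambda]$.

For every $\varepsilon>0$ and every sufficiently small constant learning rate $\eta$, we prove that after $O(1/\eta)$ steps the penalized error is at most $\varepsilon$ above $1+\rho$ times its global minimum over networks of all widths. The failure probability is exponentially small in $1/\eta$. For small decreasing learning rates of the usual kind, the bound holds in the limit with probability one. The constants depend on the problem and are not explicit.

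The random choice of examples is essential. We give a family of problems, including rescaled XOR and parity, on which proximal batch training from positive output weights and small hidden weights never improves on the best constant, at any width.

## 1 INTRODUCTION

Does drawing the training examples one at a time protect backpropagation from local minima? Finnoff [F,93] showed for smooth networks that simple backpropagation follows batch training for $O(1/\eta)$ steps, up to a Gaussian term of size $\eta^{1/2}$. He argued, and observed in experiments, that this term carries the weights out of small shallow basins. Rigorous theory has supported this only in part. For decreasing learning rates it gives convergence to critical points [Wh,89], [D,D,K,L,20]. In penalized ReLU networks these are in general optimal only for a restricted problem [W,L,P,22]. For constant learning rates, smooth errors and nondegenerate noise, a global minimum is reached, but crossing a barrier takes a time exponential in $1/\eta$ [A,I,M,M,25].

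The global guarantees known to us for general data rest on other mechanisms. Some keep the weights near their starting values [D,Z,P,S,19], or start with units in all directions [C,B,18]. Others inject noise [M,M,N,18], insert new units at random [W,L,L,M,19], [D,G,M,26], or call an oracle for the best new unit [Bach,17].

We prove that, with a suitable penalty, the sampling of examples suffices by itself, and that it works within $O(1/\eta)$ steps (Theorem (5.3)). The assumptions are a convex error function, scaled inputs, $T+1$ units of each sign, initially dominant or frozen output weights, and generic penalty coefficients. The mechanism has three parts:

- Generic coefficients leave all but $T$ units idle at any critical point, meaning that their hidden weights vanish.
- Since the ReLU is homogeneous, the barriers around an idle unit shrink in proportion to $\eta$, just as the steps do. Sampling therefore lets the unit find a useful direction, if one exists, in an expected number of steps independent of $\eta$.
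- If no useful direction exists, convexity shows that the network is nearly optimal.

Section 3 gives a priori bounds and an averaging lemma. Section 4 treats an idle unit, and Section 5 combines the two. Section 6 shows that batch training with a proximal step can fail under the same assumptions. The positive result also covers activations whose corner is rounded on a scale $O(\eta)$, and for these the points where batch training ends in our examples are true local minima. We make no claim for tanh networks or for training without a penalty, and we do not claim a running time polynomial in the size of the problem.

The use of an idle unit as a certificate of optimality is taken from Haeffele and Vidal [H,V,17]; see also [Bach,17]. That proximal stochastic steps do not leave inactive weights at zero was noted in [P,L,S,18]. The closest work on the dynamics is that of Li and Hu [L,H,26]. They rescale by the learning rate to show that added noise with an everywhere positive density avoids sharp nonminimal critical points, and they show by example that bounded noise need not. Theorem (4.2) follows the same general plan of reaching a good region and then drifting away. Sampling noise, however, takes only $T$ values, and Lemma (4.1), which shows that these are enough, is the main new step.

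## 2 NOTATION

Let $(Y_k,X_k)$, $k=1,\dots,T$, be the training examples, with $X_k\in\mathbf R^h$, and put $x_k=(X_k,1)$. Let $U_k(z)$ be the error of the output $z$ on example $k$. We assume throughout:

**(A1)** $x_k\cdot x_l>0$ for all $k,l$.

**(A2)** Each $U_k$ is nonnegative and convex, with a locally Lipschitz derivative.

Condition (A1) holds if the inputs lie in the open unit ball or have nonnegative coordinates, so it can always be arranged by rescaling. Condition (A2) covers the squared and the logistic error.

The activation has a parameter $\omega\ge0$. We set $\phi(z)=z$ for $z\ge0$ and $\phi(z)=\omega(e^{z/\omega}-1)$ for $z<0$. For $\omega>0$ this is the continuously differentiable unit of [Bar,17]. For $\omega=0$ it is understood as the ReLU $z_+=\max(z,0)$, with $\phi'(0)=1$. In all cases

$$0\le\phi'\le1,\qquad |\phi(z)|\le|z|,\qquad |\phi(z)-z_+|\le\omega,\qquad |z\phi'(z)-\phi(z)|\le\omega. \tag{2.1}$$

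For weights $\theta=(\gamma_j,\beta_j)_{j\le q}$, with $\gamma_j\in\mathbf R$ and $\beta_j\in\mathbf R^{h+1}$, and coefficients $\lambda_j>0$, define

$$f_k(\theta)=\sum_{j=1}^q\gamma_j\phi(\beta_j\cdot x_k),\qquad r_k(\theta)=U_k'(f_k(\theta)),$$

$$L(\theta)=\frac1T\sum_{k=1}^TU_k(f_k(\theta)),\qquad J(\theta)=L(\theta)+\sum_{j=1}^q\lambda_j|\gamma_j|\,\|\beta_j\|.$$

We write $J_0$ for $J$ with $\omega=0$.

A step of *simple backpropagation* with learning rate $\eta$ draws $k$ uniformly, independently of the past, and sets

$$\begin{aligned}\beta_j'&=\beta_j-\eta\gamma_jr_k\phi'(\beta_j\cdot x_k)x_k-\eta\lambda_j|\gamma_j|e_j,\\ \gamma_j'&=\gamma_j-\kappa\eta\big(r_k\phi(\beta_j\cdot x_k)+\lambda_j\,\mathrm{sgn}(\gamma_j)\|\beta_j\|\big).\end{aligned}\tag{2.2}$$

Here $\kappa=1$ trains both layers and $\kappa=0$ freezes the output weights. The vector $e_j$ is given by one of the two usual rules.

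- **(G)** The gradient rule: $e_j=\beta_j/\|\beta_j\|$, and $e_j=0$ if $\beta_j=0$.
- **(P)** The proximal rule: $e_j$ is chosen so that $\beta_j'=(1-\eta\lambda_j|\gamma_j|/\|\beta_j^+\|)_+\,\beta_j^+$, where $\beta_j^+$ is the sum of the first two terms in the update of $\beta_j$.

In either case $e_j$ is a subgradient of the norm, at $\beta_j$ or at $\beta_j'$. We denote by $\theta_n$ the weights after $n$ steps, and by $\eta_n$ the learning rate of the next step. *Batch training* replaces the terms of (2.2) that contain $k$ by their averages over $k$. For the starting weights we assume:

**(A3)** $\gamma_j^2>\kappa\|\beta_j\|^2$ for all $j$ at $\theta_0$.

Let $\mathcal S\subseteq\{+,-\}$ be the set of signs carried by at least $T+1$ of the starting output weights. For a ReLU network $g$ with weights $(\tilde\gamma_i,\tilde\beta_i)$, let $L(g)$ be its error and $\|g\|=\sum_i|\tilde\gamma_i|\|\tilde\beta_i\|$ its path norm. With $\Lambda=\max_j\lambda_j$, our benchmark is

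$$J^*=\inf_g\big(L(g)+\Lambda\|g\|\big),$$

where $g$ ranges over ReLU networks of **all widths** with output signs in $\mathcal S$. If $\mathcal S$ contains both signs, which is possible with $q=2T+2$, then $J^*$ is also the optimal value for ordinary weight decay $\frac\Lambda2\|\theta\|^2$ at unlimited width [N,T,S,15].

A number $K>0$ is fixed once and for all, and we will require $\omega\le K\eta$. Constants may depend on the data, $q$, the $\lambda_j$, $\theta_0$ and $K$, but never on $\eta$, $\omega$ or $n$.

## 3 APPROXIMATION WITH THE DIFFERENTIAL INCLUSION

We first confine the weights to a compact set. The proof uses the near conservation of $\gamma_j^2-\kappa\|\beta_j\|^2$, which is well known for homogeneous networks [D,H,L,18].

**Lemma (3.1)** There are a compact set $Q$, on which every $\gamma_j$ is nonzero and has its starting sign, and a constant $\bar\eta>0$ with the following property. If $\omega/K\le\eta_i\le\bar\eta$ for all $i<n$ and $\kappa\sum_{i<n}\eta_i^2\le\bar\eta$, then $\theta_0,\dots,\theta_n\in Q$, whichever examples are drawn.

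Proof: Let $d_j>0$ be the starting value of $\gamma_j^2-\kappa\|\beta_j\|^2$. Choose $R$ such that $R^2\ge\sum_j\|\beta_j\|^2$ at $\theta_0$ and

$$R\min_j\lambda_j\sqrt{d_j/2}\ \ge\ 1+\max_kU_k(0).$$

Let $Q$ be the set of $\theta$ with the starting signs, with $|\gamma_j^2-\kappa\|\beta_j\|^2-d_j|\le d_j/2$ for all $j$, and with $\sum_j\|\beta_j\|^2\le R^2+1$.

A step from a point of $Q$ has length $O(\eta)$. For small $\eta$ it changes no sign, and $e_j\cdot\beta_j=\|\beta_j\|+O(\eta)$. Put $A_j=r_k\gamma_j\phi(\beta_j\cdot x_k)+\lambda_j|\gamma_j|\|\beta_j\|$. By (2.1),

$$\|\beta_j'\|^2-\|\beta_j\|^2=-2\eta A_j+O(\eta^2),\qquad \gamma_j'^2-\gamma_j^2=-2\kappa\eta A_j+O(\kappa\eta^2).$$

Thus $\gamma_j^2-\kappa\|\beta_j\|^2$ changes by $O(\kappa\eta^2)$ per step, and by at most $d_j/2$ in total if $\bar\eta$ is small.

By (A2), $r_kf_k\ge U_k(f_k)-U_k(0)\ge-U_k(0)$. If $\sum_j\|\beta_j\|^2\ge R^2$, it follows that $\sum_jA_j\ge1$, so $\sum_j\|\beta_j\|^2$ decreases when $\eta$ is small. Otherwise this sum increases by at most 1. The claim follows by induction. ●

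During a bounded number of steps, the $r_k$ and $\gamma_j$ hardly change. The rescaled weights $\xi=\beta_j/\eta$ then perform a random walk with steps of order one, governed by $c_k=\gamma_jr_k$ and $\mu=\lambda_j|\gamma_j|$. We now study this walk on its own.

Fix $c\in\mathbf R^T$ and $\mu>0$, and define the positively homogeneous function

$$\psi(\xi)=\frac1T\sum_kc_k(\xi\cdot x_k)_++\mu\|\xi\|.$$

For $\xi\neq0$ let $D(\xi)$ be the set of vectors

$$\frac1T\sum_kc_ks_kx_k+\mu\frac{\xi}{\|\xi\|},$$

where $s_k\in[0,1]$, with $s_k=1$ if $\xi\cdot x_k>0$ and $s_k=0$ if $\xi\cdot x_k<0$. Note that

$$g\cdot\xi=\psi(\xi)\quad\text{for all } g\in D(\xi).\tag{3.1}$$

Let $k_1,k_2,\dots$ be independent uniform indices. For $0<\delta\le\mu/2$, a *$\delta$-walk* is a process with a deterministic starting point and

$$\xi_{n+1}=\xi_n-c^{(n)}_k\sigma(\xi_n\cdot x_k)x_k-\mu^{(n)}e_n,\qquad k=k_{n+1},$$

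subject to the following conditions:

- The numbers $c_1^{(n)},\dots,c_T^{(n)},\mu^{(n)}$ are functions of $k_1,\dots,k_n$ and lie within $\delta$ of $c_1,\dots,c_T,\mu$.
- The function $\sigma$ equals 1 on $[0,\infty)$, and $0\le\sigma(z)\le e^{z/K}$ for $z<0$.
- The vector $e_n$ follows rule (G) or (P), with $\mu^{(n)}$ in place of $\eta\lambda_j|\gamma_j|$.

The steps of all $\delta$-walks are bounded by one constant. Conditionally on its past, the future of a $\delta$-walk is again a $\delta$-walk. The next lemma is a fluid limit argument of the kind used for queueing networks [Dai,95].

**Lemma (3.2)** Let $N_i\to\infty$ and $\delta_i\to0$. Let $\xi^i$ be $\delta_i$-walks with arbitrary starting points, and put

$$\Delta=\limsup_i\frac1{N_i}\mathbf E\big[\psi(\xi^i_{N_i})-\psi(\xi^i_0)\big].$$

i) $\Delta\le0$.

ii) If $\|\xi_0^i\|/N_i\to\infty$ and $\xi_0^i/\|\xi_0^i\|\to u$, then $\Delta\le-\min_{g\in D(u)}\|g\|^2$.

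Proof: Pass to a subsequence along which the upper limit is a limit. We drop the index $i$ where convenient. We have

$$\xi_{n+1}-\xi_n=-\frac1T\sum_kc_k\sigma(\xi_n\cdot x_k)x_k-\mu e_n+m_{n+1}+O(\delta_i),$$

with bounded martingale differences $m_n$. By Doob's inequality, $N^{-1}\max_{n\le N}\|m_1+\dots+m_n\|\to0$ in probability, and hence almost surely along a further subsequence. The ratios $(\psi(\xi_N)-\psi(\xi_0))/N$ are bounded. By Fatou's lemma it suffices to fix a sample point where the martingale term tends to zero and to prove the bounds for every limit point of these ratios.

Let $y^i(t)$, $t\in[0,1]$, be the linear interpolation of $(\xi_{Nt}-\xi_0)/N$. Passing to subsequences once more, we may assume the following.

- $y^i$ converges uniformly to a Lipschitz function $y$.
- $\sigma(\xi_{\lfloor Nt\rfloor}\cdot x_k)\to s_k(t)\in[0,1]$ and $e_{\lfloor Nt\rfloor}\to e(t)$, weakly in $L^2$.
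- $\xi_0\cdot x_k/N\to b_k\in[-\infty,\infty]$.
- Either $\xi_0/N\to p\in\mathbf R^{h+1}$, or $\|\xi_0\|/N\to\infty$ and $\xi_0/\|\xi_0\|\to u$.

Then $\dot y=-g$ almost everywhere, where $g=\frac1T\sum_kc_ks_kx_k+\mu e$.

Almost everywhere, $s_k=1$ where $b_k+y\cdot x_k>0$, and $s_k=0$ where $b_k+y\cdot x_k<0$. On the remaining level set, $\dot y\cdot x_k=0$ almost everywhere. Hence, whether $b_k$ is finite or not,

$$\frac{(\xi_N\cdot x_k)_+-(\xi_0\cdot x_k)_+}{N}\to\int_0^1s_k\,\dot y\cdot x_k\,dt.$$

If $\xi_0/N\to p$, then almost everywhere $e=(p+y)/\|p+y\|$ where $p+y\ne0$, and $\dot y=0$ where $p+y=0$. In the other case $e=u$. In both cases

$$\frac{\|\xi_N\|-\|\xi_0\|}{N}\to\int_0^1e\cdot\dot y\,dt.$$

Adding these limits gives

$$\frac{\psi(\xi_N)-\psi(\xi_0)}N\to\int_0^1g\cdot\dot y\,dt=-\int_0^1\|g\|^2dt.$$

This proves i). In case ii), $b_k$ is infinite and has the sign of $u\cdot x_k$ whenever $u\cdot x_k\neq0$. Thus $g(t)\in D(u)$ almost everywhere. ●

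## 4 ESCAPE FROM THE ORIGIN

Averaging cannot show that a walk starting near $0$ makes progress, because $y=0$ may solve the averaged equation. We must use the individual examples. If $\psi$ is negative anywhere, even in a very narrow cone, then some finite sequence of examples leads the walk deep into the set where $\psi<0$.

**Lemma (4.1)** Suppose that $\psi$ takes a negative value. For all $R,A>0$ there are a finite sequence of examples and a $\delta>0$ such that every $\delta$-walk with $\|\xi_0\|\le R$ that receives this sequence ends at a point with $\psi\le-A$.

Proof: *The target.* Let $v$ minimize $\psi(\xi)+\|\xi\|^2/2$. By homogeneity the minimum is negative, so $v\ne0$ and $\psi(v)<0$. The necessary condition for a minimum and the sum rule for generalized gradients [Cl,83, §2.3] give $-v\in D(v)$. With the corresponding numbers $s_k$,

$$z^*:=-\sum_kc_ks_kx_k=T(1+\mu/\|v\|)\,v.$$

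Thus $\psi(z^*)<0$, and $z^*\cdot x_k\ge0$ whenever $s_k>0$.

Since $\psi(v)<0$, some example satisfies $c_k(v\cdot x_k)_++\mu\|v\|<0$. Call it example 1. Then

$$c_1<0,\qquad s_1=1,\qquad |c_1|\|x_1\|>\mu.$$

Number the examples with $c_ks_k\ne0$ as $1,\dots,p$, putting those with $c_k<0$ first. Set $\tau_k=s_k$ if $c_k<0$, and $\tau_k=(1-\epsilon)s_k$ if $c_k>0$. Define

$$z_l=-\sum_{k\le l}c_k\tau_kx_k,\qquad l=1,\dots,p,$$

and choose $\epsilon\in(0,1)$ so small that $\psi(z_p)<0$. We claim that

$$z\cdot x_l>0\quad\text{for all } z\in[z_{l-1},z_l],\quad 2\le l\le p.\tag{4.1}$$

If $c_l<0$, then $z$ is a nontrivial nonnegative combination of the $x_k$, and (A1) applies. If $c_l>0$, then $z-z^*$ is such a combination, and $z^*\cdot x_l\ge0$. This proves (4.1).

*The first example.* Present example 1 a total of $n$ times. Write $\xi=yx_1/\|x_1\|+\zeta$ with $\zeta\perp x_1$, and let $\tilde c,\tilde\mu$ denote the coefficients in a given step. For small $\delta$ we have $\tilde c<0$, and $|\tilde c|\|x_1\|-\tilde\mu$ is bounded below by a positive constant. Under either rule $\|\zeta'\|\le\max(\|\zeta\|,\tilde\mu)$, so $\zeta$ stays bounded.

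Suppose that $y$ is negative both before and after a step. Then the penalty term has reduced the norm by $\tilde\mu$ without crossing the origin. The other term has moved $y$ toward zero and so has not increased the norm. Consequently $y\ge0$ after at most $2R/\mu+1$ steps.

From then on $\sigma=1$, and $y$ increases by at least $|\tilde c|\|x_1\|-\tilde\mu$ in each step. The direction of $\xi$ therefore tends to that of $x_1$. It follows that

$$\xi_n/n\to(|c_1|\|x_1\|-\mu)\,x_1/\|x_1\|\qquad(n\to\infty,\ \delta\to0),$$

uniformly over the walks considered. The limit is a positive multiple of $z_1$.

*The other examples.* For $l\ge2$ consider the equation

$$\dot\xi=-c_lx_l-\mu\,\xi/\|\xi\|\tag{4.2}$$

in the open half space $\xi\cdot x_l>0$. Put $z(s)=z_{l-1}-sc_lx_l$ for $0\le s\le\tau_l$. The solution starting at $\varrho(0)z_{l-1}$, with $\varrho(0)>0$, is $\varrho(s)z(s)$, where

$$\frac{d\varrho}{ds}=-\frac{\mu\varrho}{\|z(s)\|},\qquad \frac{dt}{ds}=\varrho.$$

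By (4.1), $z(s)\ne0$, so $\varrho$ stays positive. The solution remains in the half space and reaches a positive multiple of $z_l$ after a finite time $t_l$. Starting from the limit found above, this defines $t_2,\dots,t_p$ in turn.

For $l=2,\dots,p$ present example $l$ a total of $\lfloor nt_l\rfloor$ times. While $\xi/n$ lies in a compact neighborhood of the solution inside the half space, we have $\sigma=1$. Then $\xi/n$ follows Euler's scheme for (4.2) with step $1/n$, with an error $O(\delta+1/n)$ in the vector field. By Gronwall's lemma, the final value of $\xi/n$ tends uniformly to a positive multiple of $z_p$ as $n\to\infty$ and $\delta\to0$. Since $\psi(z_p)<0$ and $\psi$ is homogeneous, a large $n$ and a small $\delta$ give the claim. ●

Call $(c,\mu)$ *regular* if $0\notin D(\xi)$ for all $\xi\ne0$. This property is unchanged when $c$ and $\mu$ are multiplied by the same positive number.

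**Theorem (4.2)** If $(c,\mu)$ is regular and $\psi$ takes a negative value, then $\Delta<0$ in Lemma (3.2), whatever the starting points.

Proof: The set $\{(u,g):\|u\|=1,\ g\in D(u)\}$ is compact, so $\|g\|^2\ge2d$ on it for some $d>0$. There are $M,R,\delta$ such that every $\delta$-walk with $\|\xi_0\|\ge R$ satisfies

$$\mathbf E[\psi(\xi_M)-\psi(\xi_0)]\le-dM.\tag{4.3}$$

Indeed, counterexamples for $(M,R,\delta)=(i,i^2,1/i)$ would contradict Lemma (3.2)ii) along a subsequence.

Observe the walk at multiples of $M$, and call such a time a *visit* if $\|\xi\|<R$. The increments of $\psi$ over $M$ steps are bounded. By (4.3) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, there is an $\alpha>0$ such that $e^{\alpha\psi(\xi_{lM})}$, stopped at the first visit, is a supermartingale. Let $A_0=\max_{\|\xi\|\le R}|\psi(\xi)|$. A walk that starts with $\psi\le-A_0-1/\alpha$ then makes a visit with probability at most $1/e$.

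Apply Lemma (4.1), decreasing $\delta$ if necessary. It gives a sequence of examples that leads from $\|\xi\|\le R$ to $\psi\le-A_0-1/\alpha$. We may take its length $\ell$ to be a multiple of $M$, by increasing $A$ and appending fewer than $M$ examples.

At each visit there is therefore a conditional probability of at least $T^{-\ell}(1-1/e)$ that no visit occurs $\ell$ or more steps later. The expected total number of visits is thus at most $\ell T^\ell/(1-1/e)$. Now sum (4.3) over the blocks that do not begin with a visit, and use the bounded increments for the others. This gives

$$\mathbf E[\psi(\xi_N)-\psi(\xi_0)]\le-dN+C$$

for all $N$ and all $\delta$-walks. Hence $\Delta\le-d$. ●

## 5 RESISTANCE TO LOCAL MINIMA

To apply Theorem (4.2) we need a regular unit of each sign, whatever the residuals may be. Call $(\lambda_1,\dots,\lambda_q)$ *generic* if, for every $r\in\mathbf R^T$, there are at most $T$ indices $j$ for which $(r,\lambda_j)$ or $(-r,\lambda_j)$ fails to be regular. The following dimension count resembles the general position argument for the lasso [Tib,13].

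**Lemma (5.1)** For any inputs, Lebesgue almost every $(\lambda_1,\dots,\lambda_q)\in(0,\infty)^q$ is generic.

Proof: Suppose that $0\in D(u)$ for the pair $(\pm r,\lambda)$, with $\|u\|=1$. Let $I=\{k:u\cdot x_k>0\}$ and $Z=\{k:u\cdot x_k=0\}$. Let $P_Z$ be the orthogonal projection onto $\{x_k:k\in Z\}^\perp$. Applying $P_Z$, which fixes $u$, and taking norms gives

$$\lambda=F_{I,Z}(r):=\frac1T\Big\|P_Z\sum_{k\in I}r_kx_k\Big\|.$$

If $T+1$ indices fail for the same $r$, their coefficients form a point in the image of one of finitely many Lipschitz maps $\mathbf R^T\to\mathbf R^{T+1}$. These images are null sets. ●

**Lemma (5.2)** Let the $\lambda_j$ be generic and let $\varepsilon>0$. There are $N\in\mathbf N$ and $\delta>0$ with the following property. Suppose that $\theta\in Q$, $J_0(\theta)\ge J^*+\varepsilon$, $0<\eta\le\delta$ and $\omega\le K\eta$. Let $\theta'$ result from $\theta$ by $N$ steps with given learning rates in $[(1-\delta)\eta,(1+\delta)\eta]$. Then

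$$\mathbf EJ_0(\theta')\le J_0(\theta)-\eta.$$

Proof: Otherwise there is a counterexample with $N=i$ and $\delta=i^{-3}$ for every $i\ge2$. We suppress the index $i$. Along a subsequence the starting points converge to some $\hat\theta\in Q$ with $J_0(\hat\theta)\ge J^*+\varepsilon$. We have $\eta N\to0$ and $\omega\to0$. All iterates lie within $O(\eta N)$ of their starting point, and

$$\liminf\frac{\mathbf EJ_0(\theta')-J_0(\theta)}{\eta N}\ge0.\tag{5.1}$$

Let $\hat f_k$ be the outputs of the ReLU network $\hat\theta$, and let $\hat r_k=U_k'(\hat f_k)$. Let $\psi_j$ and $D_j$ belong to the pair $(c,\mu)=(\hat\gamma_j\hat r,\lambda_j|\hat\gamma_j|)$. Apply the mean value theorem to each $U_k$. Expand the products in $f_k$ and in the penalty by the rule $a'b'-ab=a'(b'-b)+(a'-a)b$. Uniformly in the examples drawn, this gives

$$J_0(\theta')-J_0(\theta)=\sum_j\big(\psi_j(\beta_j')-\psi_j(\beta_j)\big)+\sum_j\frac{\partial J_0}{\partial\gamma_j}(\hat\theta)\,(\gamma_j'-\gamma_j)+o(\eta N).$$

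By (2.2),

$$\mathbf E(\gamma_j'-\gamma_j)=-\kappa\eta N\frac{\partial J_0}{\partial\gamma_j}(\hat\theta)+o(\eta N),$$

so the second sum has expectation at most $o(\eta N)$.

During the $N$ steps, $\beta_j/\eta$ is a $\delta_i$-walk for the above pair, with $\sigma(z)=\phi'(\eta z)$ and some $\delta_i\to0$. Let $\Delta_j$ be the corresponding upper limit in Lemma (3.2). By homogeneity and (5.1), $\sum_j\Delta_j\ge0$. Lemma (3.2)i) now forces $\Delta_j=0$ for every $j$. We draw two conclusions.

First, if $\hat\beta_j\ne0$, then $\|\beta_j\|/(\eta N)\to\infty$, and Lemma (3.2)ii) gives $0\in D_j(\hat\beta_j)$. By (3.1), $\psi_j(\hat\beta_j)=0$. This equation also holds if $\hat\beta_j=0$. Summing over $j$,

$$\frac1T\sum_k\hat r_k\hat f_k=-\sum_j\lambda_j|\hat\gamma_j|\|\hat\beta_j\|.\tag{5.2}$$

Second, by genericity each sign $s\in\mathcal S$ is carried by a unit $j$ whose pair is regular. By Theorem (4.2), $\psi_j\ge0$ everywhere for this unit. Hence

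$$\frac sT\sum_k\hat r_k(\beta\cdot x_k)_+\ge-\Lambda\|\beta\|\qquad\text{for all }\beta\in\mathbf R^{h+1},\ s\in\mathcal S.\tag{5.3}$$

Let $g$ be any network admitted in the definition of $J^*$, with outputs $g_k$. By convexity, (5.2) and (5.3),

$$L(g)\ge\frac1T\sum_k\big(U_k(\hat f_k)+\hat r_k(g_k-\hat f_k)\big)\ge J_0(\hat\theta)-\Lambda\|g\|.$$

Thus $J_0(\hat\theta)\le J^*$, a contradiction. ●

We can now state the main result.

**Theorem (5.3)** Assume (A1)–(A3) and let the $\lambda_j$ be generic. Under either of the rules (G) and (P), simple backpropagation has the following properties.

i) For every $\varepsilon>0$ there are $t_0,\nu,\eta^*>0$ such that, for every constant learning rate $\eta\le\eta^*$ and every $\omega\in[0,K\eta]$,

$$\mathbf P\big(J(\theta_n)>J^*+\varepsilon\big)\le e^{-\nu/\eta}\qquad\text{for all } n\ge t_0/\eta\text{ with }\kappa n\eta^2\le\bar\eta.$$

ii) Let $\omega=0$. If $\eta_n\le\bar\eta$, $\sum\eta_n=\infty$, $\sum\eta_n^2\le\bar\eta$ and $\eta_{n+1}/\eta_n\to1$, then with probability one

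$$\limsup_{n\to\infty}J(\theta_n)\le J^*.$$

Proof: In both parts, all iterates under consideration lie in $Q$ by Lemma (3.1).

i) We use the standard exponential drift argument [Haj,82]. Take $N$ from Lemma (5.2), applied with $\varepsilon/2$, and put

$$W_l=\big(J_0(\theta_{lN})-J^*-\varepsilon/2\big)/\eta.$$

The increments of $W$ are bounded by a constant $C\ge1$. Their conditional mean is at most $-1$ when $W_l\ge0$. With $\alpha=1/(2C^2)$ it follows that

$$\mathbf Ee^{\alpha W_{l+1}}\le(1-\alpha/2)\,\mathbf Ee^{\alpha W_l}+e^{\alpha C},$$

and therefore $\mathbf Ee^{\alpha W_l}\le e^{\alpha(W_0-l/2)}+C'$ for a constant $C'$.

Set $t_0=N(2J_0(\theta_0)+1)$ and $l=\lfloor n/N\rfloor$. For $n\ge t_0/\eta$ and $\eta\le1$ we have $l\ge2W_0$, so $\mathbf Ee^{\alpha W_l}\le1+C'$. By (2.1), $J(\theta_n)=J_0(\theta_{lN})+O(\eta)$. For small $\eta$, the event $J(\theta_n)>J^*+\varepsilon$ thus implies $W_l\ge\varepsilon/(4\eta)$. Markov's inequality gives the claim with $\nu=\alpha\varepsilon/8$.

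ii) Fix $\varepsilon>0$ and take $N$ from Lemma (5.2). Put $V_l=J(\theta_{lN})$ and $\tau_l=\eta_{lN}$. Then $\sum\tau_l=\infty$, $\sum\tau_l^2<\infty$ and $|V_{l+1}-V_l|\le C\tau_l$. In particular, the martingale part of $V$ converges almost surely. For large $l$, the conditional mean of $V_{l+1}-V_l$ is at most $-\tau_l$ whenever $V_l\ge J^*+\varepsilon$. Since $V\ge0$, it follows that $V_l<J^*+\varepsilon$ infinitely often.

An excursion above $J^*+\varepsilon$ that begins just after time $l$ exceeds this level by at most $C\tau_l$ plus the oscillation of the martingale after time $l$. Both terms tend to zero. Hence $\limsup V_l\le J^*+\varepsilon$, and the same holds for the intermediate iterates. Finally let $\varepsilon\to0$ along a sequence. ●

We note some consequences, supposing that $\mathcal S$ contains both signs.

- If the $\lambda_j$ are drawn independently and uniformly from $[\lambda,(1+\rho)\lambda]$, they are almost surely generic, and $J^*\le(1+\rho)\inf_g(L(g)+\lambda\|g\|)$. The same width $2T+2$ serves for every $\rho>0$.

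- For $\kappa=0$ the hidden weights may start anywhere, and i) has no upper time limit. Taking $\lambda_j=\lambda/|\gamma_j|$ gives the group lasso penalty $\lambda\sum_j\|\beta_j\|$ with a single coefficient. Output weights drawn from a density then supply the genericity.

- Part ii) includes the rates $\eta_n=\eta_0(n+1)^{-p}$ with $1/2<p\le1$ and small $\eta_0$. No slow cooling is needed.

- Under rule (G), with $\omega=0$ and real analytic $U_k$, the convention $\phi'(0)=1$ is immaterial for almost every start (compare [B,H,S,22]). The update for example $k$ is analytic on each of the finitely many regions where all $\gamma_j$ and $\beta_j\cdot x_k$ have fixed nonzero signs. For small $\eta$ its Jacobian determinant is nonzero at a chosen point of each region, hence almost everywhere. Preimages of null sets are then null. So, for given small learning rates and almost every $\theta_0$, no iterate meets a corner. For $\kappa=1$ the algorithm is then ordinary stochastic gradient descent on $J$.

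The constants $t_0$, $\nu$ and $\eta^*$ come from compactness arguments, and their dependence on $T$, $h$, $\rho$ and $\varepsilon$ may be very poor.

## 6 COMPARISON WITH BATCH TRAINING

It remains to show that the success of simple backpropagation is due to sampling, and not merely to the width or the penalty. Our examples use the early alignment of hidden units. Boursier and Flammarion [B,F,25] showed that this effect can confine unpenalized gradient flow to a linear fit on three data points.

Let $U_k(z)=\frac12(z-Y_k)^2$. Take points $Z_k\in\mathbf R^h$ and targets with

$$\|Z_k\|\le1,\qquad 1\le Y_k\le2,\qquad \sum_kZ_k=0,\qquad\sum_kY_kZ_k=0.$$

Assume that the targets have variance $V>0$, and that $Y_k=g(Z_k)$ for some ReLU network $g$ with positive output weights. Such a $g$ exists whenever the $Z_k$ are distinct unit vectors: take

$$g(Z)=\sum_kY_k\frac{(Z_k\cdot Z-t)_+}{1-t},\qquad t=\max_{k\ne l}Z_k\cdot Z_l.$$

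Thus XOR, parity, and the product mapping of [F,93] on the vertices of a cube all qualify, after rescaling the inputs and shifting and rescaling the targets.

For $0<a\le1/(8T)$ put $X_k=aZ_k$ and $\lambda=8a^2$. Choose distinct generic $\lambda_j\in[\lambda,2\lambda]$. We train both layers ($\kappa=1$) with rule (P), from any starting weights with

$$1\le\gamma_j\le2,\qquad\|\beta_j\|\le s:=\lambda/(1000q).$$

**Theorem (6.1)** In this setting the following hold.

i) If $q\ge T+1$, then Theorem (5.3) applies to simple backpropagation, and $J^*\le16a\|g\|$.

ii) For every $q$ there is an $\eta'>0$ such that batch training with any constant $\eta\le\eta'$ and any $\omega\ge0$ stays bounded and satisfies $L(\theta_n)\ge V/2$ for all $n$.

iii) If moreover $\omega>0$, every limit point of batch training is a local minimum of $J$.

Proof: Conditions (A1)–(A3) hold. Rewriting $g$ for the inputs $X_k$ multiplies its path norm by at most $1/a$. This gives i).

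For batch training, write $\beta=(w,b)$ with $b$ the bias, and let $\mathcal C=\{\beta:\|w\|\le b\}$.

*All units enter $\mathcal C$.* Let $n_1=2\lceil4s/(\eta\lambda)\rceil$, so that $\eta n_1\le1/(100q)$ for small $\eta$. As long as $\gamma_j\in[\frac12,3]$ and $|f_k|\le\frac12$, we have $r_k\in[-\frac52,-\frac12]$, and $\|\beta_j\|$ grows by at most $9\eta$ per step. By induction, up to time $n_1$ we have $\|\beta_j\|\le1/(10q)$ and $|f_k|\le\frac12$, and $\gamma_j$ stays within $0.01$ of its starting value. During this period $L\ge\frac18\ge V/2$.

Consider $H=(\|w\|-b)_+$ for one unit. The increment $\beta^+-\beta$ is a nonnegative combination of the $x_k$. It therefore lowers $\|w\|-b$ by at least $(1-a)(b^+-b)\ge0$. The shrinking step does not increase $H$. There are two cases.

- If $b^+\le0$, then $H(\beta^+)\ge\|\beta^+\|$. Shrinking lowers $H$ by at least $\eta\lambda/2$, or to zero.
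- If $b^+>0$, the next step starts with $b\ge0$. Since $b$ is the mean of the numbers $\beta\cdot x_k$, one of them is nonnegative. That step raises $b$ by at least $\eta\gamma_j/(2T)$ before shrinking, and so again lowers $H$ by at least $\eta\lambda/2$, or to zero.

Since $H\le2s$ at the start, every $\beta_j$ lies in $\mathcal C$ at time $n_1$.

*They remain there.* For units in $\mathcal C$ we have $\beta_j\cdot x_k\ge0$. Hence $f_k=B\cdot x_k$ with $B=\sum_j\gamma_j\beta_j$. Let $L_{\rm lin}(B)$ be the error of this affine function, and let $\bar Y$ be the mean target. The assumptions on the data give $L_{\rm lin}\ge V/2$ and

$$G:=-\nabla L_{\rm lin}(B)=(G_w,G_b),\qquad G_w=-\frac1T\sum_k(B_w\cdot X_k)X_k,\qquad G_b=\bar Y-B_b.$$

The increments in one step are

$$\Delta\beta_j=\eta\gamma_j(G-\lambda_je_j),\qquad\Delta\gamma_j=\eta(G\cdot\beta_j-\lambda_j\|\beta_j\|),$$

where $\|e_j\|\le1$ and $e_j\cdot\beta_j'=\|\beta_j'\|$. We show by induction that, for small $\eta$ and all $n\ge n_1$,

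$$\beta_j\in\mathcal C,\qquad G_b\ge\lambda/4,\qquad\gamma_j>0,\qquad\tfrac12\le\gamma_j^2-\|\beta_j\|^2\le5.\tag{6.1}$$

These conditions hold at time $n_1$, when the last quantity lies in $[0.9,4.1]$. They imply $B\in\mathcal C$ and $B_b\le2$. They therefore confine $\theta$ to a compact set, so steps have length $O(\eta)$ and $\gamma_j'>0$.

Next, $\|G_w\|\le a^2\|B_w\|\le2a^2\le G_b$. So $G\in\mathcal C$, and hence $\beta_j'\in\mathcal C$.

If $G_b\ge\lambda/2$, then $G_b'\ge\lambda/4$ for small $\eta$. If $G_b<\lambda/2$, then $\|G\|<\lambda$, which gives $\gamma_j'\le\gamma_j$. Since $b_j^+\ge\|\beta_j^+\|/\sqrt2$, we also have

$$b_j'\le\big(b_j+\eta\gamma_j(G_b-\lambda_j/\sqrt2)\big)_+\le b_j.$$

Thus $G_b'\ge G_b$ in this case.

For the last condition put $p_j=\lambda_j\gamma_j(\|\beta_j\|-e_j\cdot\beta_j)\ge0$. Expanding $J=L_{\rm lin}(B)+\sum_j\lambda_j\gamma_j\|\beta_j\|$ and inserting the increments gives, for small $\eta$,

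$$J(\theta)-J(\theta')=\frac{\|\Delta\theta\|^2}{\eta}+\sum_jp_j+O(\|\Delta\theta\|^2)\ge\frac{\|\Delta\theta\|^2}{2\eta}+\sum_jp_j.\tag{6.2}$$

The change in $\gamma_j^2-\|\beta_j\|^2$ is exactly $(\Delta\gamma_j)^2-\|\Delta\beta_j\|^2-2\eta p_j$. By (6.2), its absolute value is at most $2\eta(J(\theta)-J(\theta'))$. The total change after time $n_1$ is therefore at most $2\eta J(\theta_{n_1})=O(\eta)$. This completes the induction and proves ii). None of the estimates involved $\omega$.

*Limit points.* By (6.2), $\Delta\theta\to0$. The update is continuous on the set (6.1), so every limit point $\theta^\circ$ is a fixed point. At a fixed point $\|G\|\le\lambda_j$ for all $j$, and $G=\lambda_j\beta_j/\|\beta_j\|$ whenever $\beta_j\ne0$. Only the unit with the smallest coefficient, say $\lambda_1$, can therefore be nonzero. It is nonzero, since otherwise $\|G\|\ge1$. Hence $B^\circ=\gamma_1\beta_1$ minimizes the convex function $L_{\rm lin}(B)+\lambda_1\|B\|$, with minimum value $J(\theta^\circ)$.

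Near $\theta^\circ$ we still have $\beta_1\cdot x_k>0$ for all $k$. For $\omega>0$ we also have $\phi(z)=z+o(|z|)$ as $z\to0$. It follows that

$$J(\theta)\ge L_{\rm lin}(B)+\lambda_1\|B\|+\sum_{j>1}\big((\lambda_j-\lambda_1)\gamma_j\|\beta_j\|-o(\|\beta_j\|)\big)\ge J(\theta^\circ)$$

in a neighborhood of $\theta^\circ$. ●

Choose $a$ so small that $16a\|g\|$ is far below $V/2$, and let $q\ge T+1$. From the same starting weights, and with the same arbitrarily small learning rate, simple backpropagation then fits the data closely after $t_0/\eta$ steps with high probability. Batch training never does better than a constant. For $\omega=0$ this shows that the agreement of the two procedures as $\eta\to0$, proved for smooth networks in [F,93], does not extend to penalized ReLU networks. For $0<\omega\le K\eta$ it shows that batch training ends in local minima which simple backpropagation avoids, as that paper proposed.

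## 7 REFERENCES

[A,I,M,M,25] Azizian, W., Iutzeler, F., Malick, J., Mertikopoulos, P., The global convergence time of stochastic gradient descent in non-convex landscapes: sharp estimates via large deviations, arXiv:2503.16398, 2025.

[Bach,17] Bach, F., Breaking the curse of dimensionality with convex neural networks, *J. Mach. Learn. Res.* 18, 2017.

[Bar,17] Barron, J. T., Continuously differentiable exponential linear units, arXiv:1704.07483, 2017.

[B,H,S,22] Bianchi, P., Hachem, W., Schechtman, S., Convergence of constant step stochastic gradient descent for non-smooth non-convex functions, *Set-Valued Var. Anal.* 30, 2022.

[B,F,25] Boursier, E., Flammarion, N., Early alignment in two-layer networks training is a two-edged sword, *J. Mach. Learn. Res.* 26, 2025.

[C,B,18] Chizat, L., Bach, F., On the global convergence of gradient descent for over-parameterized models using optimal transport, *NeurIPS*, 2018.

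[Cl,83] Clarke, F. H., *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[Dai,95] Dai, J. G., On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models, *Ann. Appl. Probab.* 5, 1995.

[D,D,K,L,20] Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J. D., Stochastic subgradient method converges on tame functions, *Found. Comput. Math.* 20, 2020.

[D,G,M,26] De Castro, Y., Gadat, S., Marteau, C., Fast Spawn&Prune (FS&P): global convergence of stochastic conic particle gradient descent via birth/death process, arXiv:2605.19784, 2026.

[D,H,L,18] Du, S. S., Hu, W., Lee, J. D., Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced, *NeurIPS*, 2018.

[D,Z,P,S,19] Du, S. S., Zhai, X., Póczos, B., Singh, A., Gradient descent provably optimizes over-parameterized neural networks, *ICLR*, 2019.

[F,93] Finnoff, W., Diffusion approximations for the constant learning rate backpropagation algorithm and resistence to local minima, *Advances in Neural Information Processing Systems 5*, 1993.

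[H,V,17] Haeffele, B. D., Vidal, R., Global optimality in neural network training, *CVPR*, 2017.

[Haj,82] Hajek, B., Hitting-time and occupation-time bounds implied by drift analysis with applications, *Adv. Appl. Probab.* 14, 1982.

[L,H,26] Li, S., Hu, J., Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance, arXiv:2610.07777, 2026.

[M,M,N,18] Mei, S., Montanari, A., Nguyen, P.-M., A mean field view of the landscape of two-layer neural networks, *Proc. Natl. Acad. Sci. USA* 115, 2018.

[N,T,S,15] Neyshabur, B., Tomioka, R., Srebro, N., In search of the real inductive bias: on the role of implicit regularization in deep learning, *ICLR Workshop*, 2015.

[P,L,S,18] Poon, C., Liang, J., Schönlieb, C.-B., Local convergence properties of SAGA/Prox-SVRG and acceleration, *ICML*, 2018.

[Tib,13] Tibshirani, R. J., The lasso problem and uniqueness, *Electron. J. Stat.* 7, 2013.

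[W,L,P,22] Wang, Y., Lacotte, J., Pilanci, M., The hidden convex optimization landscape of regularized two-layer ReLU networks: an exact characterization of optimal solutions, *ICLR*, 2022.

[W,L,L,M,19] Wei, C., Lee, J. D., Liu, Q., Ma, T., Regularization matters: generalization and optimization of neural nets v.s. their induced kernel, *NeurIPS*, 2019.

[Wh,89] White, H., Some asymptotic results for learning in single hidden-layer feedforward network models, *J. Amer. Statist. Assoc.* 84, 1989.
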